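\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PAG}{\mathcal{P}}
\newcommand{\Sep}{\mathrm{Sep}}
\newcommand{\ant}{\mathrm{ant}}

\title{Minimax-Optimal Penalized FCI in Polynomial Time\\ without Bounds on Degrees or Possible-D-SEP Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biomarker studies measure thousands of variables on few subjects, under hidden confounding and selective recruitment. For such data, Pal, Ghosh and Yang proposed Penalized Fast Causal Inference (PFCI) and stated a consistency theorem under eight assumptions. We modify both stages of their method and remove the assumptions on polynomial dimension, maximum degree, Possible-D-SEP sets and neighborhood stability. We keep normality, their lower bound on conditional variances, and their bound on the number of common neighbors of adjacent nodes. If certain local partial correlations are at least $\lambda$, the new estimator recovers the complete partial ancestral graph on $p$ variables with probability $1-\delta$ from $\mathcal{O}(\lambda^{-2}\log(p/\delta))$ observations. It runs in polynomial time even when degrees and separating sets have size of order $n/\log p$. A matching lower bound holds even if the undirected graph is known. The same construction shows that the printed signal assumption of the PFCI theorem is insufficient for any estimator. The proof has two parts: stepwise regression has no spurious sparse local optimum, although sparse eigenvalues may tend to zero, and a peeling step finds large separating sets without enumerating their subsets.
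\end{abstract}

\section{Introduction}\label{sec:intro}

Proteomic panels are often far wider than the cohorts on which they are measured. The Parkinson's disease data analyzed by \citet{pal} contain $p=2924$ biomarkers for $n=199$ participants. Unrecorded factors and the rules of recruitment both create dependence among such measurements. The causal information that conditional independences still carry is summarized by a partial ancestral graph (PAG). Biological networks also contain hubs, so a useful guarantee for estimating the PAG should tolerate large neighborhoods, both in sample size and in computing time.

The standard method is Fast Causal Inference (FCI) \citep{sgs}, with the complete orientation rules of \citet{jzhang}. Its cost is exponential in the size $r$ of the largest Possible-D-SEP set. \citet{colombo} proved its consistency for Gaussian data when nonzero partial correlations up to order $r$ are at least $\lambda$ and $n\lambda^2$ exceeds $r$ by a power of $n$. FCI+ \citep{claassen} uses $p^{\mathcal{O}(k)}$ tests on graphs of degree $k$. L-MARVEL \citep{akbari} removes vertices recursively. Under selection bias, its analysis requires the undirected edges to form a chordal graph, and its bound is exponential in their degree. Local FCI \citep{chen} permits hubs, provided that short paths can be blocked by small sets and long paths contribute little. The degree-free sample size $\lambda^{-2}\log p$ is known to be optimal for polytrees without hidden variables \citep{wang}.

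A second line of work first estimates the undirected conditional independence graph and then prunes it \citep{pellet,ha}. PFCI \citep{pal} belongs to this line: it applies nodewise Lasso regressions and then FCI. Theorem 1 of that paper asserts consistency under eight assumptions. They include polynomial growth of $p$, an irrepresentability condition called neighborhood stability, and a constant bound on the number of common neighbors of adjacent nodes. They also require $n\lambda^2$ to exceed both $r$ and the maximum degree $d$ by a power of $n$. The second stage can take time exponential in $d$.

We show that, once common neighbors and conditional variances are controlled as in that theorem, neither $d$ nor $r$ matters. A modified procedure, which we call Stepwise PFCI, recovers the PAG in polynomial time as soon as $n\lambda^2$ exceeds a constant multiple of $\log p$, and no estimator can improve this order. To our knowledge, it is the first guarantee at this rate with latent and selection variables and separating sets of unbounded size. The signal condition needs a correction along the way. \citet{pal} bound only the partial correlations given all other variables, and we show that this cannot suffice. We use a local form of the condition of \citet{colombo}, in the spirit of \citet{ramsey} and \citet{chen}.

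Our first stage is classical forward--backward regression. Its analyses by \citet{tzhang} and \citet{johnson} assume sparse eigenvalues bounded away from zero, which need not hold here. Results that avoid such bounds use exhaustive search \citep{misra,guo} or treat attractive and walk-summable models \citep{kelner}. We instead count the possible local optima by a standard shattering argument from learning theory, and exclude each by Gaussian concentration. Our second stage borrows the use of common neighbors from \citet{ha}, vertex removal from \citet{akbari}, and orientation by local separators from \citet{chen}. Its analysis uses the description of elimination by paths due to \citet{rose}.

Section~\ref{sec:meth} defines the estimator. Section~\ref{sec:ex} gives two models outside the scope of the PFCI theorem. Section~\ref{sec:theory} states the assumptions and results, and the Supplement contains all proofs.

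\section{Statistical Method}\label{sec:meth}

Let $V=\{1,\dots,p\}$, $p\ge3$, index the observed variables. Their law, conditional on selection, has mean zero and nonsingular covariance matrix $\Sigma$, and $\Theta=\Sigma^{-1}$. The data matrix $\bm X\in\mathbb{R}^{n\times p}$ has columns $\bm X_k$. We write $\rho_{ij|S}$ for the partial correlation of $X_i$ and $X_j$ given $X_S$. Its estimate $\hat\rho_{ij|S}$ is the cosine of the angle between the residuals of $\bm X_i$ and $\bm X_j$ after projection on the columns in $S$. If a residual vanishes, the procedure reports failure.

A causal DAG with latent and selection variables induces a maximal ancestral graph (MAG) $\M$ on $V$ \citep{rs}. Its edges are directed, bidirected or undirected. It has no directed cycle, no bidirected edge between a vertex and one of its ancestors, and no arrowhead at any endpoint of an undirected edge. Every nonadjacent pair is m-separated by some set. The target is the maximally informative PAG $\PAG$, which shows the adjacencies of $\M$ and all edge marks shared by the MAGs Markov equivalent to it.

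A \emph{collider path} is a path on which every interior vertex is a collider; a single edge qualifies. The \emph{augmented graph} $\U$ of $\M$ joins two vertices when they are the ends of a collider path. Under faithfulness, this is the graph that neighborhood selection estimates. Let $N(i)$ be the neighborhood of $i$ in $\U$, and put $N(i,j)=N(i)\cap N(j)$ and $d=\max_i|N(i)|$.

The estimator has one tuning parameter $t$. In the first stage, for each $j$ we start from $A=\emptyset$ and make the following moves in any order:
\[
\text{add } k\notin A\cup\{j\}\ \text{ if } |\hat\rho_{jk|A}|>2t,
\qquad
\text{delete } k\in A\ \text{ if } |\hat\rho_{jk|A\setminus\{k\}}|\le t .
\]
We stop at a \emph{stable} set, meaning one that admits no move. This is a local search on the logarithm of the residual sum of squares with penalty $2t^2|A|$. The graph $\hat\U$ joins $i$ and $j$ when each lies in the final set of the other. We denote its neighborhoods by $\hat N(i)$ and their intersections by $\hat N(i,j)$.

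In the second stage we split the sample into two halves. A test of $(i,j,S)$ \emph{accepts} if $|\hat\rho_{ij|S}|\le t$. When a test for an edge accepts, we delete the edge and record the first accepted set as $\Sep(i,j)$. Pairs that are not adjacent in $\hat\U$ receive $\Sep(i,j)=V\setminus\{i,j\}$. Starting from $\hat\U$, we take four steps.

\begin{enumerate}
\item \textit{Small sets.} On the first half, for each ordered pair $(i,j)$ adjacent in $\hat\U$, test all sets $(Q\cup T)\setminus\{i,j\}$, where $Q$ is a clique of $\hat\U$ containing $i$ and $T\subseteq\hat N(i,j)$. Cliques need not be maximal. Call the remaining graph $\U_1$.
\item \textit{Peeling.} Start from $W=V$. Say that $v\in W$ is \emph{held} if it has two $\U_1$-neighbors $a,b\in W$ that are not adjacent in $\U_1$ and satisfy $v\in\Sep(a,b)$. While some vertex of $W$ is not held, remove the smallest such vertex from $W$. The graph itself is not changed.
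\item \textit{Large sets.} On the second half, for each edge of $\U_1$ with endpoints $i<j$ in $W$, test all sets $\big((\hat N(i)\cap W)\cup T\big)\setminus\{j\}$ with $T\subseteq\hat N(i,j)$.
\item \textit{Orientation.} Apply the rules R0--R10 of \citet{jzhang} to the remaining graph, using the recorded sets. The result is $\hat\PAG$.
\end{enumerate}

Step 3 conditions on all of $\hat N(i)\cap W$ at once. This is safe because, as we shall prove, peeling removes every vertex that has an arrowhead in $\M$.

\section{Examples}\label{sec:ex}

We describe two models and compute for each the constants $K$, $q$ and $\lambda$ of Assumptions \ref{a:non}--\ref{a:sig} below.

\subsection{Example 1: Large separating sets}

Join two hubs $a$ and $b$ by $m\ge4$ undirected paths $a-u_l-v_l-b$, and give them a common child, $a\to y\leftarrow b$. The undirected part has precision matrix $I-B$, where $B$ is symmetric with $B_{au_l}=B_{bv_l}=1/(4\sqrt m)$ and $B_{u_lv_l}=1/4$. Let $X_y=X_a-X_b+\varepsilon$, with $\varepsilon$ independent and standard normal. The augmented graph adds only the edge $\{a,b\}$, so $q=1$. Since $\|B\|\le1/2$, we have $\mathrm{var}(X_y)\le5$, all other variances are at most $2$, and $K=5$ is valid.

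The precision matrix of the undirected part has nonpositive off-diagonal entries, both marginally and given $X_y$. Marginalizing a vertex of such a matrix preserves this property and can only decrease the remaining entries. Hence partial correlations along undirected edges are at least $(32m)^{-1/2}$, and $\rho_{ab|S}\ge1/2$ when $y\in S$. If $a,y\notin S$, then $\mathrm{var}(X_a|X_S)\ge1$ and $|\mathrm{cov}(X_a,X_b|X_S)|\le2/3$. The latter holds because the conditional covariance matrix of $(X_a,X_b)$ has eigenvalues in $[2/3,2]$ when $b\notin S$. Thus $|\rho_{ay|S}|\ge1/(3\sqrt{10})$, and likewise for $b$. We may take $\lambda=(32m)^{-1/2}$.

Theorem~\ref{thm:main} gives recovery in polynomial time from $\mathcal{O}(m\log m)$ observations. Every set that separates $a$ from $b$ has at least $m$ elements. Conditions of the form $n\lambda^2\gg d$ therefore require $n\gg m^2$, and a search by increasing set size makes at least $2^m-1$ exact tests.

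\subsection{Example 2: Large Possible-D-SEP sets}

Let $X_i=w(X_{i-1}+X_{i-2})+\varepsilon_i$, with $w=1/100$, independent standard normal errors, and $X_0=X_{-1}=0$. Here $\U$ is the skeleton and $q=2$. Since $\|\Theta-I\|\le5w$, we may take $K=2$. Entries of $\Theta$ on edges have absolute value at least $w-w^2$, and a Schur complement changes them by at most $25w^2/(1-5w)$. So $\lambda=1/200$ is valid, and $\mathcal{O}(\log p)$ observations suffice.

Any three consecutive vertices form a triangle, so the Possible-D-SEP set of each vertex contains all the others. The bound on $r$ in the PFCI theorem thus fails whenever $p\ge n$. Moreover, the correlation of $X_1$ and $X_p$ is nonzero but exponentially small in $p$, so no useful lower bound holds for all nonzero partial correlations.

\section{Theoretical Results}\label{sec:theory}

We need one more notion. A set $S\subseteq V\setminus\{i,j\}$ \emph{connects $i$ and $j$ locally} if $\M$ has a path from $i$ to $j$ whose interior lies in $N(i,j)$, whose colliders are all in $S$, and whose noncolliders are all outside $S$. Such a path is m-connecting. If $i$ and $j$ are adjacent in $\M$, every $S$ connects them locally.

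\begin{assumption}[Distribution]\label{a:dist}
The rows of $\bm X$ are independent draws from $\mathcal{N}(0,\Sigma)$, and every m-separation in $\M$ implies the corresponding conditional independence.
\end{assumption}

\begin{assumption}[Nonsingularity]\label{a:non}
For some $K\ge1$ and all $j$, $\mathrm{var}(X_j\,|\,X_{V\setminus\{j\}})\ge \mathrm{var}(X_j)/K$.
\end{assumption}

\begin{assumption}[Overlap]\label{a:over}
Every edge $\{i,j\}$ of $\U$ satisfies $|N(i,j)|\le q$.
\end{assumption}

\begin{assumption}[Local Signal]\label{a:sig}
For some $\lambda\in(0,1]$, we have $|\rho_{ij|S}|\ge\lambda$ whenever $j\in N(i)$, $S\subseteq N(i)\setminus\{j\}$, and $S$ connects $i$ and $j$ locally.
\end{assumption}

The first three are among the assumptions of \citet{pal}, with $K=c_2^{-2}$ and $q=c_4$ in their notation. The fourth follows from faithfulness together with a lower bound on nonzero partial correlations of order less than $d$. It places no condition on dependence carried only by long paths.

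Let $\Gamma\ge1$ bound the largest eigenvalue of every block $N(j)\times N(j)$ of the inverse correlation matrix. Each row of such a block has at most $q+1$ nonzero entries, each of absolute value at most $K$. So $\Gamma=K(q+1)$ is always a valid choice.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Suppose that Assumptions \ref{a:dist}--\ref{a:sig} hold, that $0<\delta\le1/2$, and that
\begin{equation}\label{eq:t}
C_0\sqrt{\frac{K\log(p/\delta)+q}{n}}\ \le\ t\ \le\ \frac{\lambda}{16\,\Gamma\sqrt K}.
\end{equation}
Then, with probability at least $1-\delta$, we have $\hat\PAG=\PAG$, the first stage makes at most $3K/t^2$ moves per node, and the second stage makes at most $p(d+1)^24^q$ tests.
\end{theorem}

A valid $t$ exists once
\[
n\ \ge\ 256\,C_0^2\,K^3(q+1)^2\,\frac{K\log(p/\delta)+q}{\lambda^2}.
\]
For fixed $K$ and $q$ this is $\mathcal{O}(\lambda^{-2}\log(p/\delta))$. The same order holds for $q=\mathcal{O}(\log p)$ if $K$ and $\Gamma$ are bounded. In both cases the running time is polynomial in $n$ and $p$, because $K/t^2=\mathcal{O}(n)$ and because peeling and the orientation rules \citep{jzhang} take polynomial time. Taking $t$ at the left end of \eqref{eq:t} requires no knowledge of $\lambda$ or $d$.

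To compare with \citet{pal}, fix $K$ and $q$ and let $\lambda\asymp n^{-(1-c_7)/2}$. For every $c_7\in(0,1]$, Theorem~\ref{thm:main} gives a constant $c>0$ such that the error probability is at most $\exp(-cn^{c_7})$ for large $n$, whenever $\log p\le cn^{c_7}$. Their Assumptions 1, 3(i), 4 and 6 are not needed. Neither is their restriction $c_7>\max\{c_3,1-c_5\}$, nor their upper bound on partial correlations. Example 1 shows that the degree may be of order $n/\log p$.

The sample size cannot be improved in order, and the exponential dependence of the number of tests on $q$ cannot be removed.

\begin{theorem}\label{thm:low}
\begin{enumerate}
\item[(a)] Let $0<\lambda\le1/32$ and $0<\delta\le1/2$. Suppose that an estimator, which may be given $\U$, recovers $\PAG$ with probability at least $1-\delta$ in every model satisfying Assumptions \ref{a:dist}--\ref{a:sig} with $K=2$ and $q=1$. Then
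\[
n\ \ge\ \frac{1}{8\lambda^2}\log\frac{\lfloor p/3\rfloor}{4\delta}.
\]
\item[(b)] There are two sequences of models, both satisfying Assumptions 1--8 of \citet{pal} as printed, such that no estimator of the PAG is consistent along both.
\item[(c)] Let $q\ge1$ and $p\ge q+2$. Suppose that a deterministic algorithm is given $\U$ and an m-separation oracle for triples $(i,j,S)$, and finds $\PAG$ for every MAG satisfying Assumption~\ref{a:over}. Then it makes at least $2^q-1$ queries in the worst case.
\end{enumerate}
\end{theorem}

Thus, for fixed $K\ge2$ and $q\ge1$, and for $\lambda\le1/32$ and $\delta\le1/10$, the minimax sample size has order $\lambda^{-2}\log(p/\delta)$ and is attained in polynomial time. Part (b) explains why Assumption~\ref{a:sig} must involve partial correlations of lower order.

Three limits should be noted. Theorem~\ref{thm:main} concerns the modified estimator, not the Lasso version of PFCI. We do not claim that its powers of $K$ and $q$ are optimal. Finally, \citet{colombo} and \citet{chen} do not impose Assumption~\ref{a:over}, so they cover some models that we do not.

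\appendix
\section*{Supplement}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{subsection}{0}

The estimator and the assumptions are invariant under rescaling of the variables. We therefore take $\Sigma_{kk}=1$, so that $\Theta_{kk}\le K$. Write $\|v\|_\Sigma^2=v^\T\Sigma v$ for $v\in\mathbb{R}^p$. On $\mathbb{R}^n$ we use $\langle x,y\rangle_n=x^\T y/n$ and its norm $\|\cdot\|_n$. Let $\Pi_A$ be the projection on the columns in $A$, and $\Pi_A^\perp=I-\Pi_A$.

\subsection{The first stage}

Fix $j$, put $y=\bm X_j$, and write $y=\bm X\beta+\xi$, where $\beta_j=0$ and $\xi\sim\mathcal{N}(0,\sigma^2I)$ is independent of the other columns. Here $\sigma^2=1/\Theta_{jj}\in[1/K,1]$. Let $N$ be the support of $\beta$.

\begin{proposition}\label{prop:one}
Let $\lambda\le1\le\Gamma$. Suppose that $|\beta_k|\ge\lambda\sigma$ for $k\in N$ and that $\Theta_{NN}$ has no eigenvalue above $\Gamma$. Suppose also that $t\le\lambda/(16\Gamma\sqrt K)$ and $nt^2\ge20480\,K\log(p/\delta)$. Then, with probability at least $1-\delta/(2p)$, no set $A\ne N$ with $|A|\le K/t^2$ is stable, and the search ends at $N$ after at most $3K/t^2$ moves.
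\end{proposition}

No sparse eigenvalue bound is assumed, and none follows from Assumptions \ref{a:non} and \ref{a:over}. Indeed, \citet{alon} constructs triangle-free regular graphs on $m$ vertices, of degree of order $m^{2/3}$, whose adjacency matrix $G$ has least eigenvalue $-\mathcal{O}(m^{1/3})$. For small $c$, the precision matrix $I+cm^{-1/3}G$ has $K=2$ and $q=0$, but its inverse has an eigenvalue of order $m^{-1/3}$. In a disjoint union with Example 1, the corresponding eigenvector has at most $d$ nonzero entries.

\begin{proof}
The Cauchy--Schwarz inequality gives, for all $u,v\in\mathbb{R}^p$,
\begin{equation}\label{eq:cs}
|u^\T v|\le(u^\T\Theta u)^{1/2}\|v\|_\Sigma .
\end{equation}
Taking for $u$ a coordinate vector, or the restriction $v_N$ of $v$ to $N$, we obtain
\begin{equation}\label{eq:cs2}
v_k^2\le\Theta_{kk}\|v\|_\Sigma^2,\qquad \|v_N\|_2^2\le\Gamma\|v\|_\Sigma^2 .
\end{equation}
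Since $\|\beta\|_\Sigma\le1$, it follows that
\begin{equation}\label{eq:deg}
|N|\le K\Gamma/\lambda^2\le K/t^2 .
\end{equation}

\textit{Step 1: the search visits only small sets.}
Let $s=\min\{p,\lfloor4K/t^2\rfloor\}$. Let $\mathcal{E}$ be the event that
\[
\tfrac12\|v\|_\Sigma^2\le\|\bm Xv\|_n^2\le2\|v\|_\Sigma^2
\]
for all $v$ with at most $s$ nonzero entries. Let $\mathcal{E}'\supseteq\mathcal{E}$ be the same event restricted to vectors with $v_j=0$. It depends only on the columns other than $j$.

The singular values of an $n\times s$ standard Gaussian matrix lie within $\sqrt s+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ \citep[Theorem II.13]{ds}. Our hypothesis gives $s\log p\le n/256$. Taking $x=\sqrt n/8$ and a union bound over supports, we get
\[
\P(\mathcal{E}^c)\le2p^se^{-n/128}\le2e^{-n/256}\le\delta/(4p).
\]

Let $R(A)=\|\Pi_A^\perp y\|_n^2$. The residual has the form $\bm Xv$ with $v_j=1$. So on $\mathcal{E}$, by \eqref{eq:cs2},
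\begin{equation}\label{eq:rss}
\sigma^2/2\le R(A)\le2\qquad\text{whenever }|A|\le K/t^2+1 .
\end{equation}
Put $\Phi(A)=\log\{R(A)/R(\emptyset)\}+2t^2|A|$, and recall that $R(A\cup\{k\})=R(A)(1-\hat\rho_{jk|A}^2)$. An addition lowers $\Phi$ by at least $2t^2$. A deletion lowers it by at least $2t^2+\log(1-t^2)\ge2t^2/3$. Thus $\Phi\le0$ along the search. For the sets in \eqref{eq:rss},
\[
\Phi(A)\ge2t^2|A|-\log(4K)\ge2t^2|A|-2K .
\]
By induction, on $\mathcal{E}$ every visited set has size at most $K/t^2$, and the search stops within $3K/t^2$ moves. It remains to exclude stable sets $A\ne N$ of at most this size.

\textit{Step 2: counting candidates.}
Let $\tau=t\sigma/4$. For $A\subseteq V\setminus\{j\}$, let $\mathcal{B}(A)$ be the set of vectors that vanish outside $A$ and have all entries in $A$ of absolute value at least $\tau$. Define the nonrandom quantities
\[
D(A)=\inf_{b\in\mathcal{B}(A)}\|b-\beta\|_\Sigma,\qquad h(A)=KD(A)^2/\tau^2 .
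\]
If $A\ne N$, every $b\in\mathcal{B}(A)$ differs from $\beta$ by at least $\tau$ in some coordinate. Hence $h(A)\ge1$ by \eqref{eq:cs2}. We claim that, for every integer $m\ge1$,
\begin{equation}\label{eq:count}
\#\{A:h(A)<m\}\le p^{8m}.
\end{equation}

For each such $A$, choose $b\in\mathcal{B}(A)$ with $\|b-\beta\|_\Sigma\le\tau\sqrt{m/K}$. Split $A$ into $A^+=\{k:b_k\ge\tau\}$ and $A^-=\{k:b_k\le-\tau\}$. Suppose that the sets $A^+$ shatter a set $Q$, that is, every subset of $Q$ has the form $A^+\cap Q$. For each $\epsilon\in\{-1,1\}^Q$ there is then a chosen vector $b^\epsilon$ with $b^\epsilon_k\ge\tau$ where $\epsilon_k=1$ and $b^\epsilon_k\le0$ where $\epsilon_k=-1$. Thus $\sum_{k\in Q}\epsilon_k(b^\epsilon_k-\tau/2)\ge\tau|Q|/2$. Averaging over uniform $\epsilon$ and using \eqref{eq:cs},
\[
\frac{\tau|Q|}2\le\mathrm{E}\sum_{k\in Q}\epsilon_k(b^\epsilon_k-\beta_k)
\le\tau\sqrt{m/K}\,(\mathrm{tr}\,\Theta_{QQ})^{1/2}\le\tau\sqrt{m|Q|}.
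\]
So $|Q|\le4m$. By the lemma of \citet{sauer}, there are at most $\sum_{l\le4m}\binom{p-1}{l}\le p^{4m}$ sets $A^+$. The same bound holds for the sets $A^-$, which proves \eqref{eq:count}.

\textit{Step 3: excluding one candidate.}
Fix $A\ne N$ with $|A|\le K/t^2$, and write $D=D(A)$. We show that
\begin{equation}\label{eq:one}
\P(\mathcal{E},\ A\text{ is stable})\le\exp\Big(-\frac{nD^2}{64\sigma^2}\Big)=\exp\Big(-\frac{nt^2h(A)}{1024K}\Big).
\end{equation}
Condition on columns other than $j$ for which $\mathcal{E}'$ holds. By \eqref{eq:deg}, its inequalities apply to all vectors supported on $A\cup N$. Put $u=\Pi_A^\perp\bm X\beta=\bm X(\beta-b^A)$, where $b^A$ is supported on $A$. The vector $u$ is now fixed, and we distinguish two cases.

First suppose that $\|u\|_n\ge D/\sqrt8$. Let $J=N\setminus A$, so that $u=\sum_{k\in J}\beta_k\Pi_A^\perp\bm X_k$. Since $\beta-b^A$ agrees with $\beta$ on $J$, \eqref{eq:cs2} gives $\|\beta_J\|_2^2\le2\Gamma\|u\|_n^2$. If $\mathcal{E}$ holds and no addition is possible, then $|\langle\Pi_A^\perp\bm X_k,y\rangle_n|\le2t\cdot\sqrt2\cdot\sqrt2=4t$ for $k\in J$. Hence
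\[
|\langle u,y\rangle_n|\le4t\|\beta_J\|_1\le\frac{4t}{\lambda\sigma}\|\beta_J\|_2^2
\le\frac{8t\Gamma\sqrt K}{\lambda}\|u\|_n^2\le\tfrac12\|u\|_n^2 .
\]
But $\langle u,y\rangle_n=\|u\|_n^2+\langle u,\xi\rangle_n$, so $\langle u,\xi\rangle_n\le-\|u\|_n^2/2$. This has conditional probability at most $\exp\{-n\|u\|_n^2/(8\sigma^2)\}$, which is within the bound in \eqref{eq:one}.

Now suppose that $\|u\|_n<D/\sqrt8$. The least squares coefficients of $y$ on $A$ are $\hat b=b^A+w(\xi)$, where $w$ is linear, $w(\xi)$ is supported on $A$, and $\bm Xw(\xi)=\Pi_A\xi$. For $k\in A$, the variance of $w_k(\xi)$ is at most $2\sigma^2(\Sigma_{AA}^{-1})_{kk}/n\le2K\sigma^2/n$. Therefore the set
\[
\mathcal{C}=\{x\in\mathbb{R}^n:\|w(x)\|_\infty\le\tau\}
\]
contains $\xi$ with probability at least $1-2p\exp\{-nt^2/(64K)\}\ge1/2$.

If $\mathcal{E}$ holds and no deletion is possible, then for each $k\in A$,
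\[
\frac{t^2\sigma^2}{2}\le t^2R(A\setminus\{k\})\le R(A\setminus\{k\})-R(A)
=\hat b_k^2\,\|\Pi^\perp_{A\setminus\{k\}}\bm X_k\|_n^2\le2\hat b_k^2 .
\]
So $|\hat b_k|\ge2\tau$ on $A$. For every $x\in\mathcal{C}$, the vector $b=\hat b-w(x)$ then lies in $\mathcal{B}(A)$, and $\bm X(b-\beta)=-u+\Pi_A(\xi-x)$. It follows that
\[
D/\sqrt2\le\|\bm X(b-\beta)\|_n\le D/\sqrt8+\|\xi-x\|_n .
\]
Thus $\xi$ has Euclidean distance at least $D\sqrt{n/8}$ from $\mathcal{C}$. By Gaussian isoperimetry \citep{borell}, a standard Gaussian vector is at distance at least $z$ from a set of probability at least $1/2$ with probability at most $e^{-z^2/2}$. The conditional probability in this case is therefore at most $\exp\{-nD^2/(16\sigma^2)\}$. This proves \eqref{eq:one}.

\textit{Step 4: summation.}
Group the sets $A\ne N$ according to $m\le h(A)<m+1$, where $m\ge1$. By \eqref{eq:count} and \eqref{eq:one}, the probability that $\mathcal{E}$ holds and some such set of size at most $K/t^2$ is stable is at most
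\[
\sum_{m\ge1}p^{8(m+1)}(\delta/p)^{20m}\le\sum_{m\ge1}(\delta p^{-4})^m\le\delta/(4p).
\]
Adding $\P(\mathcal{E}^c)$ completes the proof.
\end{proof}

\subsection{The second stage}

For $Z\subseteq V$, let $\ant(Z)$ consist of $Z$ and all vertices from which $Z$ can be reached along undirected edges and forward directed edges. We use two published results.

\begin{enumerate}
\item[(F1)] A set $S$ m-separates $i$ and $j$ if and only if it separates them in the augmented graph of the subgraph of $\M$ induced on $\ant(\{i,j\}\cup S)$ \citep[Theorem 3.18]{rs}.
\item[(F2)] Given the skeleton of $\M$ and an m-separating set for each nonadjacent pair, the rules R0--R10 place only correct marks and return $\PAG$ \citep{jzhang}. Only R0 and R4 consult these sets. They ask whether $v\in\Sep(a,b)$ when $(a,v,b)$ is an unshielded triple, or when there is a discriminating path for $v$ between $a$ and $b$.
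\end{enumerate}
Here a path $(a,v_1,\dots,v_m,v,b)$, $m\ge1$, is \emph{discriminating} for $v$ if $a$ and $b$ are nonadjacent and each $v_l$ is both a collider on the path and a parent of $b$.

\begin{proposition}\label{prop:two}
Run the second stage with $\hat\U=\U$. Suppose that every test performed accepts if its set m-separates the pair, and rejects if its set connects the pair locally. Then $\hat\PAG=\PAG$, whatever the outcomes of the other tests.
\end{proposition}

\begin{proof}
No edge of $\M$ is deleted, since an edge connects its endpoints locally. Moreover,
\begin{equation}\label{eq:P}
\text{no recorded set }\Sep(a,b)\text{ connects $a$ and $b$ locally.}
\end{equation}
For accepted sets this is the hypothesis. For pairs nonadjacent in $\U$, a locally connecting path given $V\setminus\{a,b\}$ would be a collider path, and there is none. In particular, if $(a,v,b)$ is a path in $\M$ and $\Sep(a,b)$ has been recorded, then
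\begin{equation}\label{eq:triple}
v\in\Sep(a,b)\iff v\text{ is a noncollider on }(a,v,b).
\end{equation}

Call an edge of $\U$ \emph{false} if it is not an adjacency of $\M$. Let $Z$ be the set of vertices that have no arrowhead in $\M$, and let $H$ be the undirected graph that $\M$ induces on $Z$. All undirected edges of $\M$ belong to $H$.

\textit{Claim 1: every false edge of $\U_1$ has both ends in $Z$.}

Let $\{i,j\}$ be a false edge of $\U$ not contained in $Z$. Vertices of $Z$ have no parents and $\M$ has no directed cycle. So we may label the pair such that $i\notin Z$ and $i$ is not an ancestor of $j$. Let $\M'$ be the subgraph induced on $\ant(\{i,j\})$.

No descendant of $i$ has an undirected edge. A child of $i$ in $\M'$ would therefore be an ancestor of $i$ or of $j$, which is impossible. Hence every edge of $\M'$ at $i$ has an arrowhead at $i$.

Let $B$ be the neighborhood of $i$ in the augmented graph of $\M'$. If $j\in B$, then by (F1) no set would m-separate $i$ and $j$, contrary to maximality. So $j\notin B$. Since $B\subseteq\ant(\{i,j\})$, (F1) shows that $B$ m-separates $i$ and $j$.

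For distinct $a,b\in B$, take collider paths in $\M'$ from $a$ to $i$ and from $i$ to $b$. Follow the first until it first meets the second, at $x$ say, and then follow the second to $b$. If $x\notin\{a,b\}$, both edges used at $x$ have arrowheads there, because $x$ is either $i$ or a collider on both paths. We obtain a collider path from $a$ to $b$. Thus $B\cup\{i\}$ is a clique of $\U$, and Step 1 tests $B$ and deletes the edge.

\textit{Claim 2: the final set $W$ is contained in $Z$.}

Otherwise, by acyclicity, some $v\in W\setminus Z$ has no child in $W\setminus Z$, and hence no child in $W$. It has no undirected edge, and by Claim 1 all its edges in $\U_1$ belong to $\M$. So $v$ is a collider between any two of its $\U_1$-neighbors in $W$. By \eqref{eq:triple} it is not held, a contradiction.

\textit{Claim 3: every false edge with both ends in $Z$ is deleted in Step 1 or Step 3.}

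Let $\pi(v)$ be the time at which $v$ is peeled, with $\pi(v)=\infty$ for $v$ in the final $W$. For $i\in Z$, let $L(i)$ be the set of $k\in Z\setminus\{i\}$ such that $\pi(k)\ge\pi(i)$ and $H$ has a path from $i$ to $k$ whose interior vertices $v$ all satisfy $\pi(v)<\pi(i)$. Call $i$ \emph{regular} if all members of $L(i)$ are neighbors of $i$ in $H$.

Suppose that $i\in Z$ and that every $v\in Z$ with $\pi(v)<\pi(i)$ is regular. We derive three consequences.

\begin{enumerate}
\item[(i)] \emph{If a path from $i$ to $k$ as in the definition of $L(i)$ has interior vertices, one of them is an $H$-neighbor of both $i$ and $k$.}

Let $v$ be the interior vertex peeled last. The two parts of the path show that $i,k\in L(v)$, and $v$ is regular.

\item[(ii)] \emph{Every $k\in L(i)$ is adjacent to $i$ in $\U_1$.}

This is clear if $k$ is an $H$-neighbor of $i$. Otherwise (i) gives an undirected path $i-v-k$ with $v$ peeled before both ends. If $i$ and $k$ were nonadjacent in $\U_1$, then $v\in\Sep(i,k)$ by \eqref{eq:triple}. So $v$ would have been held when it was removed, which is impossible.

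\item[(iii)] \emph{Let $j\in Z\setminus\{i\}$ be nonadjacent to $i$ in $H$, with $\pi(j)\ge\pi(i)$. Then $i$ and $j$ are m-separated by every $S$ such that}
\[
(L(i)\setminus\{j\})\cup(N(i,j)\cap Z)\ \subseteq\ S\ \subseteq\ Z\setminus\{i,j\}.
\]
Since $\ant(Z)=Z$, by (F1) it is enough to show that $S$ meets every path in $H$ from $i$ to $j$. Let $k$ be the first vertex after $i$ on such a path with $\pi(k)\ge\pi(i)$. Then $k\in L(i)$. If $k\ne j$, then $k\in S$. If $k=j$, then (i) gives an interior vertex in $N(i,j)\cap Z$.
\end{enumerate}

We now prove, by induction on the peeling time, that every peeled $i\in Z$ is regular and has no false edge in $\U_1$ to a vertex $j$ with $\pi(j)>\pi(i)$. By (ii), the members of $L(i)$ are $\U_1$-neighbors of $i$, and they were still in $W$ when $i$ was removed. If two of them were nonadjacent in $\U$, their recorded set would contain $i$, and $i$ would have been held. So $Q=L(i)\cup\{i\}$ is a clique of $\U$.

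Let $j$ be as in (iii). If $j\in N(i)$, Step 1 tests the set built from $Q$ and $T=N(i,j)\cap Z$, and this test accepts by (iii). Hence $j$ is never adjacent to $i$ in $\U_1$. By (ii), $j\notin L(i)$, so $i$ is regular. Together with Claim 1, this completes the induction.

Every false edge $\{i,j\}$ of $\U_1$ therefore lies within $W$; take $i<j$. All peeled vertices of $Z$ are regular, so (ii) and (iii) apply to $i$. By (ii) and Claim 2, $L(i)\subseteq N(i)\cap W\subseteq Z$. The set tested in Step 3 with $T=N(i,j)\cap Z$ thus satisfies (iii), and the edge is deleted. This proves Claim 3, and the final skeleton is that of $\M$.

\textit{Claim 4: the orientations are correct.}

By \eqref{eq:triple}, each question asked by R0 is answered according to whether $v$ is a noncollider. Now let $(a,v_1,\dots,v_m,v,b)$ be a discriminating path in $\M$. Each interior vertex is adjacent to $b$ and is joined to $a$ by a collider path, so it lies in $N(a,b)$.

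Put $S=\Sep(a,b)$. If $v_l$ were the first of $v_1,\dots,v_m$ outside $S$, the path $(a,v_1,\dots,v_l,b)$, which ends with $v_l\to b$, would violate \eqref{eq:P}. So all the $v_l$ lie in $S$. Applying \eqref{eq:P} to the whole path shows that $v\in S$ exactly when $v$ is a noncollider on it.

True m-separating sets also satisfy \eqref{eq:P}, so they give the same answers. By induction over the applications of the rules, our run coincides with a run that uses true separating sets. Indeed, the marks placed so far are correct, so any path that R4 treats as discriminating is discriminating in $\M$. By (F2), the output is $\PAG$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Fix $j$. By (F1) and Assumption~\ref{a:dist}, $\beta$ is supported in $N(j)$. Let $k\in N(j)$ and $S=N(j)\setminus\{k\}$. The interior of a collider path from $j$ to $k$ lies in $N(j,k)\subseteq S$, so $S$ connects the pair locally. Assumption~\ref{a:sig} gives
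\[
\lambda^2\le\rho_{jk|S}^2=\beta_k^2\,\frac{\mathrm{var}(X_k|X_S)}{\mathrm{var}(X_j|X_S)}\le\frac{\beta_k^2}{\sigma^2}.
\]
For $C_0^2\ge20480$, Proposition~\ref{prop:one} therefore applies with $N=N(j)$. By a union bound, with probability at least $1-\delta/2$ we have $\hat\U=\U$ and the stated bound on the moves. Also $d\le K/t^2\le n/C_0^2$ by \eqref{eq:deg}.

Next consider the second stage run on the nonrandom graph $\U$. A clique containing $i$ is either $\{i\}$, or consists of $i$, a neighbor $k$, and a subset of $N(i,k)$. There are at most $(d+1)2^q$ such cliques. Steps 1 and 3 together make at most
\[
pd(d+1)4^q+pd\,2^q\le p(d+1)^24^q\le p^34^q
\]
tests. Each uses a set $S\subseteq N(i)\setminus\{j\}$.

For a fixed test on a half sample of size $n'$, $\hat\rho_{ij|S}$ has the law of the uncentered sample correlation of $n'-|S|\ge n/4$ independent standardized Gaussian pairs with correlation $\rho_{ij|S}$. This follows by conditioning on the columns in $S$ and rotating. If the three sample second moments of these pairs are within $t/4$ of their means, the error in the correlation is at most $(t/2)/(1-t/4)\le t$. By Bernstein's inequality,
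\[
\P\big(|\hat\rho_{ij|S}-\rho_{ij|S}|>t\big)\le6e^{-cnt^2}
\]
for an absolute constant $c>0$.

The tests of Step 1 form a fixed list. Those of Step 3 are fixed given the first half of the sample and are computed on the second. So all the estimates are within $t$ of their targets, except with probability at most $6p^34^qe^{-cnt^2}$. By \eqref{eq:t}, this is at most $\delta/2$ when $C_0$ is large. On the remaining event, m-separating sets are accepted by Assumption~\ref{a:dist}, and locally connecting sets are rejected because $\lambda-t>t$. Proposition~\ref{prop:two} shows that this run returns $\PAG$. It is the actual run whenever $\hat\U=\U$, and a union bound finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:low}}

For $0\le\epsilon\le1/32$, let
\[
\Sigma_\epsilon=\begin{pmatrix}1&\epsilon&1/4\\ \epsilon&1&1/4\\ 1/4&1/4&1\end{pmatrix}.
\]
By diagonal dominance its eigenvalues are at least $1/2$. Direct calculation gives
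\[
\rho_{12|3}=-\frac{1-16\epsilon}{15}\in\Big[-\frac1{15},-\frac1{30}\Big],
\qquad
\rho_{13|2}=\rho_{23|1}=\sqrt{\frac{1-\epsilon}{15(1+\epsilon)}}\in\Big[\frac15,\frac13\Big].
\]
So $\Sigma_0$ is faithful to $1\to3\leftarrow2$, and $\Sigma_\epsilon$ is faithful to a complete DAG when $\epsilon>0$. The PAGs differ, but both augmented graphs are triangles.

The eigenvalues $\mu_l$ of $\Sigma_0^{-1/2}(\Sigma_\epsilon-\Sigma_0)\Sigma_0^{-1/2}$ satisfy $\sum_l\mu_l^2\le8\epsilon^2$. Since $\mu-\log(1+\mu)\le\mu^2$ for $|\mu|\le1/2$,
\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathcal{N}(0,\Sigma_\epsilon)\,\|\,\mathcal{N}(0,\Sigma_0)\big)
=\tfrac12\sum_l\{\mu_l-\log(1+\mu_l)\}\le4\epsilon^2 .
\end{equation}

(a) Let $m=\lfloor p/3\rfloor$. Model $0$ consists of $m$ independent blocks with covariance $\Sigma_0$, together with up to two independent variables. Model $l$, for $1\le l\le m$, replaces block $l$ by $\Sigma_\lambda$. All these models satisfy the assumptions with $K=2$ and $q=1$. They share the same $\U$ and have distinct PAGs.

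Let $\P_l$ be the law of the sample in model $l$, and let $E_l$ be the event that the estimator returns the PAG of that model. The events are disjoint and $\sum_{l\ge1}\P_0(E_l)\le\delta$. So for some $l\ge1$ we have $\P_0(E_l)\le\delta/m$, while $\P_l(E_l)\ge1/2$. By \eqref{eq:kl} and the data processing inequality,
\[
4n\lambda^2\ge\mathrm{KL}(\P_l\,\|\,\P_0)\ge\tfrac12\log(m/\delta)-\log2 ,
\]
which is the claim.

(b) For $n\ge32$, take $\Sigma_0$ in one sequence and $\Sigma_{1/n}$ in the other. Both are Gaussian and faithful, with unit variances and conditional variances at least $1/2$. Dimension, degrees and Possible-D-SEP sets are bounded. All partial correlations given the remaining variable have absolute value in $[1/30,1/3]$. Neighborhood stability holds because any two distinct vertices are neighbors and each nodewise coefficient vector has $\ell_1$-norm at most $1/2$. So Assumptions 1--8 of \citet{pal} hold, with $c_3=0$ and $c_5=c_7=1$. Independent variables may be appended if $p$ is required to grow.

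By \eqref{eq:kl} and Pinsker's inequality, the total variation distance between the two laws of the sample is at most $\sqrt{2/n}$. Since the PAGs differ, the two success probabilities of any estimator sum to at most $1+\sqrt{2/n}$.

(c) Take vertices $a,b$ and a set $C$ of $q$ further vertices, and leave all others isolated. For each proper subset $T$ of $C$, let $\M_T$ have the edges $a-v-b$ for $v\in T$ and $a\to v\leftarrow b$ for $v\in C\setminus T$. Let $\M_*$ be $\M_\emptyset$ with the additional edge $a-b$. These are MAGs with a common augmented graph, which satisfies Assumption~\ref{a:over}.

In all of them, two vertices of $C$ are m-separated exactly by the sets that contain both $a$ and $b$. In $\M_T$, the pair $a,b$ is m-separated by $S$ exactly when $S\cap C=T$, while in $\M_*$ it is never separated. So each query distinguishes $\M_*$ from at most one $\M_T$. When the truth is $\M_*$, the algorithm must exclude all $2^q-1$ graphs $\M_T$, since their skeleton differs from that of $\M_*$. \qed

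\end{document}
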